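\documentclass[journal,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathsf{R}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{On the Number of Subsequences of Binary Strings with Given Weight and Number of Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical bounds on the number of subsequences that a string yields under $t$ deletions use its length and its number of runs. For binary strings, we solve the extremal problem when the Hamming weight is prescribed, either alone or together with the number of runs, for all values of the parameters. Among the strings of given length and weight, the interior of a Christoffel word has the most subsequences for every $t$. Among the strings of given length, weight, number of runs and first symbol, one explicit string has the fewest subsequences. The most are attained by one explicit string if the number of runs is odd, and by one of two explicit strings if it is even. All of these statements remain true when the numbers of deleted zeros and deleted ones are prescribed separately. The resulting tight bounds can be computed in polynomial time, and we find the exponent of the maximum when a fixed set of parameters with an even number of runs is scaled up.
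\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{or} a string $X$ of length $n$ and an integer $0\le t\le n$, the \emph{deletion ball} $D_t(X)$ is the set of distinct strings that remain when $t$ symbols are removed from $X$. Its size enters the analysis of deletion codes \cite{L0,Kash,CDR}. It also counts the strands that a synthesis machine can produce when it is run with the program $X$ \cite{Lenz}. Since this size varies enormously with $X$, one looks for the best bounds that follow from simple statistics of $X$.

The statistic studied most is the number $r$ of \emph{runs}, the maximal blocks of equal symbols. Levenshtein \cite{L0} proved that
\[
\binom{r-t+1}{t}\le |D_t(X)|\le \binom{r+t-1}{t}.
\]
Calabi and Hartnett \cite{Calabi} showed that cyclic strings have the largest balls among all strings of a given length. Hirschberg and Regnier \cite{HR} evaluated that maximum and improved the lower bound. For binary strings their result is
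\[
\sum_{i=0}^{t}\binom{r-t}{i}\le |D_t(X)|\le \sum_{i=0}^{t}\binom{n-t}{i}.
\]
Liron and Langberg \cite{Liron} found the binary $r$-run strings with the smallest balls. They also proved that runs of equal length give the largest balls when $r\mid n$. Li, Wang and Fu \cite{LWF} recently extended both results to all alphabets, and left the case $r\nmid n$ open.

These bounds ignore how often each symbol occurs. The operations used in \cite{Liron,LWF} relabel runs or move length between runs of different symbols, so they do not preserve the Hamming weight. Yet the weight is fixed in a constant-weight code. Moreover, the length, the weight, the number of runs and the first symbol together form the \emph{Markov type} of a binary string. The type determines the probability of the string under every first-order Markov source, and such sources are a standard way of drawing codes for synchronization errors \cite{Kash,CDR}. It is therefore natural to ask for the smallest and the largest deletion ball of each type.

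\subsection{Our main contributions}

We answer this question for the binary alphabet. Suppose that a string has $n_0$ zeros and $n_1$ ones.

\begin{enumerate}
\item \emph{Given weight} (Theorem~\ref{thm:weight}). Sort the fractions $i/(n_0+1)$ and $j/(n_1+1)$ that lie in $(0,1)$. Write $0$ for the former and $1$ for the latter, with $1$ first in a tie. The resulting string has the largest deletion ball for every $t$. Up to reversal, no other string does.

\item \emph{Given type, upper bound} (Theorems~\ref{thm:odd} and~\ref{thm:even}). Record the excess of zeros over ones at the end of each run. In the extremal strings, the local maxima and the local minima of this record are roundings of two parallel lines. If $r$ is odd, one explicit string is extremal for every $t$, and it is unique up to reversal. If $r$ is even, every string of the type is dominated, for all $t$ at once, by one of two explicit strings.

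\item \emph{Given type, lower bound} (Theorem~\ref{thm:lower}). One explicit string has the smallest ball for every $t$.
\end{enumerate}

No divisibility assumption is made. Each comparison holds for the number of subsequences with exactly $i$ zeros and $j$ ones, for all $i$ and $j$. In this refined form, two strings are sometimes needed for even $r$ (Example~\ref{ex:two}), and the first statement has no ternary analogue (Remark~\ref{rem:ternary}).

Our basic operation reverses a substring. This idea comes from the theory of continuants, where it was used by Motzkin and Straus \cite{MS} and by Ramharter \cite{Ram1,Ram2}; see also \cite{DEZ}. That theory applies to the total $\sum_t|D_t(X)|$, which is one less than a continuant in the run lengths. Sturmian words are known to maximize semi-regular continuants on two digits \cite{Ram2} and the spectral radii of the related matrix products \cite{HMST}. Thus the consequence of Theorem~\ref{thm:weight} for the \emph{sum} over all $t$ is essentially known. Continuants under a constraint that treats odd and even positions differently occur in \cite{Gayfulin}, and coefficientwise comparisons for other polynomial matrix products occur in \cite{LL}.

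Three further ingredients are needed here. The first is an identity showing that a reversal moves all of the refined counts in the same direction. The second is a classification of the strings of a given type that no type-preserving reversal of our kind improves. For even $r$ exponentially many strings survive this classification, and the third ingredient is an exchange operation that reduces them to two.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} sets up the generating polynomials. Section~\ref{sec:lower} introduces the reversal operation and proves the lower bound. Section~\ref{sec:balanced} determines the strings with the most subsequences. Section~\ref{sec:upper} evaluates the upper bound and compares it with earlier ones, and Section~\ref{sec:conclusion} concludes.

\section{Definitions and Preliminaries}
\label{sec:prelim}

Strings are binary unless stated otherwise. We write $\epsilon$ for the empty string, $X^\R$ for the reversal of $X$, and $Y\sqsubseteq X$ if $Y$ is a subsequence of $X$. A \emph{palindrome} is a string, possibly empty, that equals its reversal. Let $[m]=\{1,\dots,m\}$.

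For $r\ge2$, let $\T(n_0,n_1,r)$ be the set of strings that begin with $0$ and have $n_0$ zeros, $n_1$ ones and $r$ runs. Throughout, we put
\[
p=\lfloor r/2\rfloor,\qquad \Delta=n_0-n_1,
\]
and we assume that $n_0\ge r-p$ and $n_1\ge p$, so that the set is nonempty. Strings that begin with $1$ are covered by exchanging the two symbols.

If $Y$ has $i$ zeros and $j$ ones, let $\mu(Y)=u^iv^j$, where $u$ and $v$ are indeterminates. The \emph{subsequence polynomial} of $X$ is
\[
F(X)=\sum_{Y\sqsubseteq X}\mu(Y),
\]
where each distinct subsequence, including $\epsilon$, is counted once. Clearly $F(X^\R)=F(X)$. If $X$ has length $n$ and we set $u=v=y$, then the coefficient of $y^{n-t}$ is $|D_t(X)|$.

Inequalities between polynomials are \emph{coefficientwise}, and $f<g$ means that $f\le g$ and $f\ne g$. Thus $F(X)<F(X')$ implies $|D_t(X)|\le|D_t(X')|$ for all $t$, strictly for at least one $t$, whenever $X$ and $X'$ have the same length.

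For $a,b\in\{0,1\}$, let $F_{ab}(X)$ be the sum of $\mu(Y)$ over the nonempty $Y\sqsubseteq X$ that begin with $a$ and end with $b$. Let
\[
L_a(X)=\sum_{Y\sqsubseteq X,\ Ya\not\sqsubseteq X}\mu(Y),\qquad L(X)=\big(L_0(X),L_1(X)\big).
\]
Both entries of $L(X)$ are nonzero, because $Y=X$ is counted in each. Finally, put
\[
M_0=\begin{pmatrix}u&u\\0&1\end{pmatrix},\qquad
M_1=\begin{pmatrix}1&0\\v&v\end{pmatrix},\qquad
M_{x_1\cdots x_n}=M_{x_1}\cdots M_{x_n},
\]
so that $\det M_X=\mu(X)$.

\begin{lemma}
\label{lm:rec}
For every string $X$ we have $L(X)=(1,1)M_X$ and
\begin{align}
F(X0)&=F(X)+uL_0(X),\qquad F(X1)=F(X)+vL_1(X),\label{eq:rec}\\
(u+v-1)F(X)&=uL_0(X)+vL_1(X)-1.\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
The subsequences of $X0$ that are not subsequences of $X$ are the strings $Y0$ with $Y$ counted by $L_0(X)$. This gives the first part of \eqref{eq:rec}. None of these new strings can be extended by a symbol within $X0$. If instead $Y\sqsubseteq X$, then $Y0\sqsubseteq X0$ always holds, and $Y1\sqsubseteq X0$ holds exactly when $Y1\sqsubseteq X$. Hence
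\[
L(X0)=\big(uL_0(X),\,uL_0(X)+L_1(X)\big)=L(X)M_0 .
\]
Appending $1$ is symmetric, and $L(\epsilon)=(1,1)$.

For \eqref{eq:lin}, sum $\mu(Ya)$ over all $Y\sqsubseteq X$ and $a\in\{0,1\}$. The total is $(u+v)F(X)$. The terms with $Ya\sqsubseteq X$ contribute $F(X)-1$, and the others contribute $uL_0(X)+vL_1(X)$.
\end{proof}

\begin{lemma}
\label{lm:split}
For all strings $U,V,W$,
\[
F(UVW)=F(UW)+\sum_{a,b\in\{0,1\}}L_a(U)\,F_{ab}(V)\,L_b(W^\R).
\]
\end{lemma}

\begin{proof}
Let $Y\sqsubseteq UVW$ with $Y\not\sqsubseteq UW$. Let $Y_1$ be the longest prefix of $Y$ that is a subsequence of $U$, and let $Y_3$ be the longest suffix that is a subsequence of $W$. Since $Y\not\sqsubseteq UW$, we have $Y=Y_1Y_2Y_3$ with $Y_2\neq\epsilon$. Every embedding of $Y$ in $UVW$ places $Y_2$ inside $V$. If $Y_2$ begins with $a$ and ends with $b$, then $Y_1$ is counted by $L_a(U)$ and $Y_3^\R$ is counted by $L_b(W^\R)$.

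Conversely, any such triple gives a subsequence $Y_1Y_2Y_3$ of $UVW$ whose longest prefix in $U$ is $Y_1$ and whose longest suffix in $W$ is $Y_3$. It is therefore not a subsequence of $UW$, and it determines the triple.
\end{proof}

\section{Unbalanced strings and our lower bound}
\label{sec:lower}

We compare strings lexicographically, ranking the end of a string between the two symbols. That is, we take a marker $\#$ with $0<\#<1$, and we write $Y\prec Y'$ if $Y\#$ lexicographically precedes $Y'\#$.

\begin{definition}[Reversal Operation]
A \emph{reversal} replaces $UVW$ by $UV^\R W$. It is \emph{increasing} if
\[
V\prec V^\R \text{ and } U^\R\prec W,\qquad\text{or}\qquad V\succ V^\R \text{ and } U^\R\succ W .
\]
It is \emph{decreasing} if the reversal that undoes it is increasing. It is \emph{proper} if $V$ begins and ends with the same symbol.
\end{definition}

Every reversal preserves $n_0$ and $n_1$, and a proper reversal maps $\T(n_0,n_1,r)$ to itself. The three properties are unaffected by reversing the whole string or by exchanging the two symbols. For row vectors $x,z$ we write $\det(x,z)=x_0z_1-x_1z_0$.

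\begin{lemma}[An Increasing Reversal Increases the Number of Subsequences]
\label{lm:rev}
Let $K(V)=F_{01}(V)-F_{10}(V)$. Then
\begin{equation}
F(UVW)-F(UV^\R W)=K(V)\,\det\big(L(U),L(W^\R)\big).\label{eq:rev}
\end{equation}
Moreover:
\begin{enumerate}
\item $K(V)>0$ if $V\prec V^\R$, and $K(V)<0$ if $V\succ V^\R$.
\item The determinant in \eqref{eq:rev} is $<0$ if $U^\R\prec W$, and it is $>0$ if $U^\R\succ W$.
\end{enumerate}
In particular, $F(UVW)<F(UV^\R W)$ for every increasing reversal.
\end{lemma}

\begin{proof}
Since $F_{ab}(V^\R)=F_{ba}(V)$, equation \eqref{eq:rev} follows from Lemma~\ref{lm:split}. By antisymmetry it suffices to prove the first half of each item.

1) If $V\prec V^\R$, then $V=Y\,0V_01\,Y^\R$ for some $Y$ and $V_0$. Note that $\det(L(\epsilon),L(0))=1$. Applying \eqref{eq:rev} in two ways, we get
\[
K(V)=F(V0)-F(V^\R0)=K(0V_01)\det\big(L(Y),L(0Y)\big)=\mu(Y)K(0V_01).
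\]
Now $F_{01}(0V_01)=uvF(V_0)$. If $1Y'0\sqsubseteq 0V_01$, then $Y'$ is a proper subsequence of $V_0$. Hence $F_{10}(0V_01)<uvF(V_0)$, and $K(V)>0$.

2) Write $U^\R=YY_1$ and $W=YY_2$, where $Y$ is the longest common prefix. By Lemma~\ref{lm:rec}, the determinant equals $\mu(Y)\det(x,z)$ with $x=L(Y_1^\R)$ and $z=L(Y_2^\R)$. The string $Y_1^\R$ is empty or ends with $0$, the string $Y_2^\R$ is empty or ends with $1$, and they are not both empty. The form of $M_0$ and $M_1$ gives $x_1\ge x_0$ and $z_0\ge z_1$, with at least one inequality strict. Therefore
\begin{equation}
\det(x,z)=-x_0(z_0-z_1)-(x_1-x_0)z_0\label{eq:det}
\end{equation}
is $<0$.
\end{proof}

Each increasing reversal raises the total number of subsequences, so every sequence of increasing reversals terminates. The same holds for decreasing reversals. To find extremal strings, it therefore suffices to examine the strings at which such sequences can stop.

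\begin{definition}[Unbalanced Strings]
Let
\[
A(n_0,n_1,r)=
\begin{cases}
0^{\,n_0-p+1}\,(10)^{p-1}\,1^{\,n_1-p+1}, & r=2p,\\[2pt]
0^{\,n_0-p}\,(10)^{\lfloor p/2\rfloor}\,1^{\,n_1-p+1}\,(01)^{\lfloor (p-1)/2\rfloor}\,0, & r=2p+1.
\end{cases}
\]
\end{definition}

\begin{theorem}[Lower bound]
\label{thm:lower}
Every $X\in\T(n_0,n_1,r)$ satisfies $F(X)\ge F(A(n_0,n_1,r))$. Equality holds only if $X$ is $A(n_0,n_1,r)$ or its reversal.
\end{theorem}

\begin{proof}
Suppose that $X$ admits no proper decreasing reversal. We show that $X$ or $X^\R$ equals $A(n_0,n_1,r)$. Call a run \emph{long} if it has length at least $2$.

Assume that $X$ has two long runs of zeros. Let $V$ extend from the first symbol of the earlier one to the first symbol of the later one. Then $V\prec V^\R$. The string $U^\R$ is empty or begins with $1$, while $W$ begins with $0$. This reversal is proper and decreasing, a contradiction. So each symbol has at most one long run.

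Assume next that the long run of zeros is the $i$-th run, where $1<i<r$. Let $V$ consist of the first $i$ runs. Then $V\succ V^\R$, $U=\epsilon$, and $W$ begins with $1$, which is again a contradiction. So a long run of zeros is the first or the last run.

If $r$ is even, a long run of zeros is therefore first. By symmetry, a long run of ones is last, and we are done.

If $r$ is odd, then after reversing $X$ if necessary,
\[
X=0^a(10)^k1^b(01)^{k'}0,\qquad a=n_0-p,\quad b=n_1-p+1,\quad k+k'=p-1 .
\]
For $b=1$ this string does not depend on $k$, so let $b\ge2$.
\begin{itemize}
\item If $k\ge k'+2$, reversing $V=101^b$ is decreasing, because $V\prec V^\R$ and $(01)^{k-1}0^a\succ(01)^{k'}0$.
\item If $k'\ge k+2$, or if $k'=k+1$ and $a\ge2$, reversing $V=1^b01$ is decreasing, because $V\succ V^\R$ and $(01)^k0^a\prec(01)^{k'-1}0$.
\end{itemize}
Hence either $k\in\{k',k'+1\}$, which gives $X=A(n_0,n_1,r)$, or $k'=k+1$ and $a=1$, which gives its reversal.
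\end{proof}

\section{Balanced strings}
\label{sec:balanced}

\subsection{Given weight}

\begin{definition}
List the fractions $i/(n_0+1)$, $i\in[n_0]$, and $j/(n_1+1)$, $j\in[n_1]$, in nondecreasing order. Replace each fraction of the first kind by $0$ and each fraction of the second kind by $1$, writing $10$ when two fractions are equal. The resulting string is $C(n_0,n_1)$.
\end{definition}

For example, $C(4,2)=010010$. The string $0\,C(n_0,n_1)\,1$ is the Christoffel word with $n_0+1$ zeros and $n_1+1$ ones \cite{BLRS}. It is a power of a shorter one if these two numbers are not coprime.

\begin{theorem}
\label{thm:weight}
Every string $X$ with $n_0$ zeros and $n_1$ ones satisfies $F(X)\le F(C(n_0,n_1))$. Equality holds only if $X$ is $C(n_0,n_1)$ or its reversal.
\end{theorem}

\begin{proof}
Suppose that $X$ admits no increasing reversal. We show that $X$ or $X^\R$ equals $C(n_0,n_1)$.

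Let $\Omega$ consist of the pairs $(i,j)\in[n_0]\times[n_1]$ for which the $i$-th zero of $X$ precedes the $j$-th one, together with the boundary pairs $(0,j)$ for $0\le j\le n_1+1$ and $(i,n_1+1)$ for $0\le i\le n_0+1$. Put
\[
\varphi(i,j)=\frac{i}{n_0+1}-\frac{j}{n_1+1}.
\]
We claim that $\varphi\le0$ on $\Omega$. This is clear for the boundary pairs. If the claim fails, choose a maximizer $(i,j)$ of $\varphi$ on $\Omega$ with $i$ as large as possible. No symbol lies between the $i$-th zero and the $j$-th one, since otherwise $(i+1,j)$ or $(i,j-1)$ would belong to $\Omega$. So these two symbols give a factorization $X=U\,01\,W$.

Let the longest common prefix $Y$ of $U^\R$ and $W$ have $a$ zeros and $b$ ones, and write $X=U_0Y^\R\,01\,YW_0$. Reversing $01$ is not increasing. Hence $U_0$ is empty or ends with $1$, and $W_0$ is empty or begins with $0$. The first fact gives $(i-a-1,j-b-1)\in\Omega$, and the second gives $(i+a+1,j+b+1)\in\Omega$. The midpoint of these two pairs is $(i,j)$ and $\varphi$ is linear, so both are maximizers. This contradicts the choice of $i$ and proves the claim.

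The same holds with the two symbols exchanged. Hence $X$ lists the fractions in nondecreasing order, with some choice at each tie. With $g=\gcd(n_0+1,n_1+1)$, this means that
\[
X=C\,T_1\,C\,T_2\cdots T_{g-1}\,C,\qquad T_k\in\{01,10\},
\]
where $C$ records the fractions in $(0,1/g)$. The symmetry $x\mapsto 1/g-x$ shows that $C$ is a palindrome.

Suppose that $T_1=\dots=T_k\ne T_{k+1}$, and take $U=C$ and $V=T_1C\cdots CT_k$. If $T_1=01$, then $V\prec V^\R$ and $W$ begins with $C1$, so $U^\R\prec W$. If $T_1=10$, both comparisons are reversed. In either case the reversal is increasing. So all the $T_k$ are equal, as required.
\end{proof}

\begin{remark}
\label{rem:ternary}
Over three symbols, one string need not maximize the number of subsequences of every composition. Consider the strings with four $0$s, one $1$ and one $2$. By Theorem~\ref{thm:weight}, such a maximizer would become $00100$ on erasing the $2$, and $00200$ on erasing the $1$. It would thus be $001200$ or $002100$. Deleting one zero from either string gives two subsequences, whereas $010200$ gives three.
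\end{remark}

\subsection{Stable strings}

We now fix the number of runs as well. Call $X\in\T(n_0,n_1,r)$ \emph{stable} if it admits no proper increasing reversal. By Lemma~\ref{lm:rev}, if $X$ is not stable, then $F(X)<F(X')$ for some stable $X'\in\T(n_0,n_1,r)$.

Let $x_1,\dots,x_r$ be the run lengths of $X$. The \emph{heights} of $X$ are
\[
h_i=x_1-x_2+\dots+(-1)^{i-1}x_i,\qquad 0\le i\le r .
\]
They determine $X$, and $h_0=0$, $h_r=\Delta$. Because the end of a string ranks between the two symbols, it is convenient to regard the first and the last run as half a symbol longer than they are. Accordingly, put
\[
H_0=-\tfrac12,\qquad H_i=h_i\quad(0<i<r),\qquad H_r=\Delta+\tfrac12(-1)^{r-1}.
\]

\begin{lemma}
\label{lm:stable}
If $X$ is stable, then
\begin{equation}
|H_i+H_j-H_{i'}-H_{j'}|\le1\label{eq:four}
\end{equation}
for all indices in $\{0,\dots,r\}$ such that $i+j=i'+j'$ is odd.
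\end{lemma}

\begin{proof}
Let $\sigma_i=H_i-H_{i-1}$. Thus $\sigma_i$ is positive for a run of zeros and negative for a run of ones. Its absolute value is $x_i+\frac12$ if $i\in\{1,r\}$, and $x_i$ otherwise.

\emph{Step 1: If runs $i$ and $j$ have the same symbol, then $|\sigma_i-\sigma_j|\le1$.} Suppose not. By symmetry, assume that the symbol is $0$, that $i<j$, and that $\sigma_i>\sigma_j+1$. Then either $x_i\ge x_j+2$, or else $x_i=x_j+1$ with $i=1$ and $j<r$. Let $V$ start with the last $x_j+1$ symbols of run $i$ and stop at the end of run $j$, so that $V\prec V^\R$. In the first case, $U$ ends with $0$, and $W$ is empty or begins with $1$. In the second case, $U$ is empty and $W$ begins with $1$. So $U^\R\prec W$, and we have a proper increasing reversal.

\emph{Step 2: Alternation of signs.} Fix $m$ with $1<m<r$. Let $k_0=\min\{m-1,r-m\}$ and
\[
e_k=\sigma_{m-k}-\sigma_{m+k},\qquad k\in[k_0].
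\]
We claim that the nonzero $e_k$ alternate in sign. Let $e_k$ and $e_{k'}$, with $k<k'$, be consecutive nonzero terms, and let $V$ consist of the runs $m-k,\dots,m+k$.

In a lexicographic comparison, a longer run of zeros or a shorter run of ones comes first. A run of length $x$ followed by $\#$ ranks between runs of lengths $x$ and $x+1$ followed by the other symbol. Hence $V\prec V^\R$ if $e_k>0$, and $V\succ V^\R$ if $e_k<0$. The strings $U^\R$ and $W$ agree until they reach the runs $m-k'$ and $m+k'$. So likewise $U^\R\prec W$ if $e_{k'}>0$, and $U^\R\succ W$ if $e_{k'}<0$. The reversal of $V$ is proper, so $e_k$ and $e_{k'}$ have opposite signs.

\emph{Step 3: Conclusion.} By Step 1, $e_k\in\{0,\pm1\}$ for $k<k_0$, and $|e_{k_0}|\le1$. By Step 2, every sum of consecutive terms $e_k$ has absolute value at most $1$. The function $S(i)=H_i+H_{2m-1-i}$ satisfies
\[
S(i)=S(2m-1-i),\qquad S(m-k)-S(m-k-1)=e_k .
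\]
So any two of its values differ by at most $1$. This proves \eqref{eq:four} when $i+j=2m-1$. The remaining odd sums, $1$ and $2r-1$, are trivial.
\end{proof}

\subsection{An odd number of runs}

Let $r=2p+1$. For $i\in[p]$, let $a_i$ and $b_i$ be the excess of zeros over ones in the first $2i$ runs and in the last $2i$ runs:
\begin{equation}
a_i=h_{2i},\qquad b_i=\Delta-h_{r-2i}.\label{eq:ab}
\end{equation}
These numbers determine $X$, and reversing $X$ exchanges $a_i$ with $b_i$. Since $n_1=\sum_{i=1}^p(h_{2i-1}-h_{2i})$, we have
\begin{equation}
\sum_{i=1}^p(a_i+b_i)=p\Delta-n_1.\label{eq:sum}
\end{equation}

\begin{definition}[Balanced String, $r$ Odd]
\label{def:odd}
Let $\theta$ be the least real number with $2\sum_{i=1}^p\lfloor i\theta\rfloor\ge p\Delta-n_1$. Start from $a_i=b_i=\lceil i\theta\rceil-1$. Go through the list
\[
a_1,\dots,a_p,\ b_p,\dots,b_1
\]
and add $1$ to each entry whose index $i$ has $i\theta\in\mathbb Z$, stopping as soon as \eqref{eq:sum} holds. The string whose heights are given by \eqref{eq:ab} is $B(n_0,n_1,r)$.
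\end{definition}

The following proof also shows that these numbers are indeed the heights of a string in $\T(n_0,n_1,r)$.

\begin{theorem}
\label{thm:odd}
Let $r\ge3$ be odd. Every $X\in\T(n_0,n_1,r)$ satisfies $F(X)\le F(B(n_0,n_1,r))$. Equality holds only if $X$ is $B(n_0,n_1,r)$ or its reversal.
\end{theorem}

\begin{proof}
Stable strings exist, so it suffices to show that a stable $X$, or its reversal, has the numbers $a_i,b_i$ of Definition~\ref{def:odd}.

We have $H_{2i}+H_{r-2i}-H_0-H_r=a_i-b_i$. By \eqref{eq:four}, these differences lie, together with $0$, in an interval of length $1$. After reversing $X$ if necessary,
\begin{equation}
b_i\le a_i\le b_i+1,\qquad i\in[p].\label{eq:close}
\end{equation}
Now let $i,k\ge1$ with $i+k\le p$. Apply \eqref{eq:four} to the index pairs $(0,r-2k)$ and $(2i,r-2i-2k)$, and then to the pairs $(2i+2k,r-2k)$ and $(2i,r)$. The two differences are $b_{i+k}-a_i-b_k-\frac12$ and $a_{i+k}-a_i-b_k-\frac12$. By integrality,
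\begin{equation}
b_{i+k}\ge a_i+b_k,\qquad a_{i+k}\le a_i+b_k+1.\label{eq:add}
\end{equation}

We claim that
\begin{equation}
k\,a_i\le i\,(b_k+1)\qquad\text{for all } i,k\in[p].\label{eq:slope}
\end{equation}
We use induction on $i+k$, in the manner of Graham, Lin and Lin \cite{GLL}. The case $i=k$ is \eqref{eq:close}. If $i>k$, then
\[
ka_i\le ka_{i-k}+k(b_k+1)\le i(b_k+1).
\]
If $i<k$, then
\[
i(b_k+1)\ge ia_i+i(b_{k-i}+1)\ge ka_i .
\]

Put $\theta=\max_i a_i/i$. By \eqref{eq:close} and \eqref{eq:slope},
\[
i\theta-1\le b_i\le a_i\le i\theta .
\]
Hence $a_i=b_i=\lceil i\theta\rceil-1$ whenever $i\theta\notin\mathbb Z$. Since $a_i=i\theta$ for some $i$, equation \eqref{eq:sum} gives
\[
2\sum_{i=1}^p(\lceil i\theta\rceil-1)<p\Delta-n_1\le2\sum_{i=1}^p\lfloor i\theta\rfloor .
\]
So $\theta$ is the number in Definition~\ref{def:odd}.

It remains to treat the indices with $i\theta\in\mathbb Z$. These are $d,2d,\dots,md$, where $d$ is the denominator of $\theta$ and $m=\lfloor p/d\rfloor$. Put $\alpha_j=a_{jd}-jd\theta$ and $\beta_j=b_{jd}-jd\theta$. Then $-1\le\beta_j\le\alpha_j\le0$, some $\alpha_j$ is $0$, and \eqref{eq:add} gives
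\[
\beta_{j+1}\ge\alpha_1+\beta_j,\qquad \alpha_{j+1}\le\alpha_j+\beta_1+1 .
\]
If $\beta_1=0$, then $\alpha_1=0$ and all of these numbers vanish. If $\beta_1=-1$, then $(\alpha_j)$ is nonincreasing. In that case $\alpha_1=0$, and so $(\beta_j)$ is nondecreasing. In both cases
\[
\alpha_1\ge\dots\ge\alpha_m\ge\beta_m\ge\dots\ge\beta_1 .
\]
Thus the raised entries come first in the order of Definition~\ref{def:odd}, and \eqref{eq:sum} fixes their number.
\end{proof}

\begin{example}
Let $(n_0,n_1,r)=(9,7,11)$. Then $p\Delta-n_1=3$ and $\theta=1/4$. We get $(a_i)=(0,0,0,1,1)$ and $(b_i)=(0,0,0,0,1)$, so $B(9,7,11)=0100110011001010$.
\end{example}

\subsection{An even number of runs}

\begin{definition}[Balanced Strings, $r$ Even]
\label{def:even}
Let $r=2p$, $g=\gcd(\Delta,p)$ and $\rho=n_0\bmod g$, where $g=p$ if $\Delta=0$. Let $Z$ be the string with $2p/g$ runs whose heights are
\begin{equation}
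h_{2i}=\left\lfloor\frac{i\Delta}{p}\right\rfloor,\qquad h_{2i+1}=\left\lfloor\frac{i\Delta+n_0}{p}\right\rfloor.\label{eq:Z}
\end{equation}
Define
\[
B(n_0,n_1,r)=(Z10)^{\rho}Z^{g-\rho},\qquad B'(n_0,n_1,r)=Z^{g-\rho}(10Z)^{\rho}.
\]
\end{definition}

The runs of $Z$ are nonempty, because $n_0,n_1\ge p$ and $i\Delta+n_0=(i+1)\Delta+n_1$. The string $Z$ begins with $0$ and ends with $1$. The two balanced strings coincide if $\rho\in\{0,g-1\}$, and in particular if $g\le2$.

\begin{theorem}
\label{thm:even}
Let $r\ge2$ be even. Both balanced strings belong to $\T(n_0,n_1,r)$, and every $X\in\T(n_0,n_1,r)$ satisfies
\[
F(X)\le F(B(n_0,n_1,r))\qquad\text{or}\qquad F(X)\le F(B'(n_0,n_1,r)).
\]
\end{theorem}

The proof requires three lemmas.

\begin{lemma}
\label{lm:evenstable}
Every stable $X\in\T(n_0,n_1,2p)$ has the form $Z\,T_1\,Z\cdots T_{g-1}\,Z$, where exactly $\rho$ of the strings $T_k$ equal $10$ and the others are empty.
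\end{lemma}

\begin{proof}
Put $\pi_j=h_{2j+1}$ for $0\le j<p$, and extend this to all integers by $\pi_{j+p}=\pi_j+\Delta$. Let $0<i<p$ and $0\le j<p$. In \eqref{eq:four}, compare the pair $(2i,2j+1)$ with $(0,2i+2j+1)$ if $i+j<p$, and with $(2p,2(i+j-p)+1)$ otherwise. In both cases we obtain $|\pi_{i+j}-\pi_j-h_{2i}-\frac12|\le1$. Hence, for every integer $j$,
\[
\pi_{i+j}-\pi_j\in\{h_{2i},\,h_{2i}+1\}.
\]
The average of the left side over $p$ consecutive values of $j$ is $i\Delta/p$. This has two consequences.

First, $i\Delta/p-1\le h_{2i}\le i\Delta/p$. So $h_{2i}=\lfloor i\Delta/p\rfloor$, except that $h_{2i}$ may be lower by one at the $g-1$ indices $i$ that are multiples of $p/g$. Let $\rho'\le g-1$ be the number of lowered heights.

Second, $|\pi_{i+j}-\pi_j-i\Delta/p|<1$. So any two of the integers $p\pi_j-j\Delta$ differ by less than $p$. Let $s$ be the largest of them. Then $g\mid s$ and $\pi_j=\lfloor(j\Delta+s)/p\rfloor$.

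As $j$ runs from $0$ to $p-1$, the numbers $j\Delta+s$ and $j\Delta$ run through the same multiset of residues modulo $p$. Therefore
\[
n_0=\sum_{j=0}^{p-1}(\pi_j-h_{2j})=s+\rho' .
\]
It follows that $\rho'=\rho$ and $s=n_0-\rho$. Since $g$ divides both $j\Delta+s$ and $p$, we also have $\pi_j=\lfloor(j\Delta+n_0)/p\rfloor$. The heights \eqref{eq:Z}, continued over $2p$ runs, are those of $Z^g$. Lowering the height at the junction of two copies of $Z$ inserts $10$ there.
\end{proof}

\begin{lemma}
\label{lm:pal}
Each of $Z$ and $Z10$ can be written as $PQ$, where $P$ and $Q$ are palindromes and $P\ne\epsilon$.
\end{lemma}

\begin{proof}
Let $p'=p/g$, $\Delta'=\Delta/g$ and $s'=\lfloor n_0/g\rfloor$. Let $G=Z$ and $\alpha=0$, or $G=Z10$ and $\alpha=1$. The two-sided infinite repetition of $G$ has heights
\[
h_{2i}=\left\lfloor\frac{i\Delta'-\alpha}{p'}\right\rfloor,\qquad h_{2i+1}=\left\lfloor\frac{i\Delta'+s'}{p'}\right\rfloor,\qquad i\in\mathbb Z .
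\]
Since $\gcd(\Delta',p')=1$, there is a $k$ with $k\Delta'+s'-\alpha\equiv-1\pmod{p'}$. If $x+y\equiv-1\pmod{p'}$, then $\lfloor x/p'\rfloor+\lfloor y/p'\rfloor=(x+y+1)/p'-1$. Hence $h_i+h_{2k+1-i}$ does not depend on $i$. This says that the infinite string is symmetric about its run $k+1$.

Consequently $G^\R$ is a cyclic shift of $G$, say $G=PQ$ and $G^\R=QP$ with $P\ne\epsilon$. Comparing with $G^\R=Q^\R P^\R$ shows that $P$ and $Q$ are palindromes.
\end{proof}

Lemma~\ref{lm:evenstable} leaves $\binom{g-1}{\rho}$ candidates. To compare them, we cancel a block on each side of the part where two candidates differ. The shorter strings that result can then be compared by two reversals, which need not be proper.

\begin{lemma}[Merging Equal Blocks Increases the Number of Subsequences]
\label{lm:merge}
Let $\hat Z=Z10$, let $U$ be any concatenation of copies of $Z$ and $\hat Z$, possibly empty, and let $a,b\ge1$. Then
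\begin{enumerate}
\item $F(UZ\,\hat Z^bZ^a\,Z)\le F(UZ\,Z^a\hat Z^b\,Z)$,
\item $F(U\hat Z\,Z^a\hat Z^b\,Z)\le F(U\hat Z\,\hat Z^bZ^a\,Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F^*(X)=F(X0)-uF(X)$. This polynomial counts the subsequences of $X$ that do not end with $0$, so
\begin{equation}
F^*(X10)=1+vF(X).\label{eq:star}
\end{equation}
Since $L(0)-uL(\epsilon)=(0,1)$, equation \eqref{eq:rev} gives, for all strings $U',V,W$,
\begin{equation}
F^*(U'VW)-F^*(U'V^\R W)=K(V)\det\big(L(U'),\,(0,1)M_{W^\R}\big).\label{eq:revstar}
\end{equation}

\emph{Step 1: Cancellation.} Let $E=M_Z^aM_{\hat Z}^b-M_{\hat Z}^bM_Z^a$, and let $M$ be $M_Z$ or $M_{\hat Z}$. Both $E$ and $ME$ have trace zero. The adjugate of a $2\times2$ matrix of trace zero is its negative. Hence $ME=E\operatorname{adj}(M)$, and so $MEM=(\det M)E$.

By \eqref{eq:lin}, each of $F(X)$ and $F^*(X)$ equals $(1,1)M_Xw+c$, where the column vector $w$ and the scalar $c$ have entries in $\mathbb Q(u,v)$ and do not depend on $X$. Using \eqref{eq:star} for the second line, we obtain
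\begin{align*}
F(UZ\,Z^a\hat Z^b\,Z)-F(UZ\,\hat Z^bZ^a\,Z)&=\mu(Z)\big(F(UZ^a\hat Z^b)-F(U\hat Z^bZ^a)\big),\\
v\big(F(U\hat Z\,\hat Z^bZ^a\,Z)-F(U\hat Z\,Z^a\hat Z^b\,Z)\big)&=\mu(\hat Z)\big(F^*(U\hat Z^bZ^a)-F^*(UZ^a\hat Z^b)\big).
\end{align*}
It suffices to show that both right sides are $\ge0$.

\emph{Step 2: Two reversals.} Let $G=PQ$ with palindromes $P,Q$. Let $U'$ and $Y$ be strings, let $j\ge0$ and $k\ge1$, and put
\[
V_1=QG^{j+k-1}Y,\qquad V_2=PY^\R(G^\R)^j,\qquad W=QG^{k-1}.
\]
Each string $QG^m=(G^\R)^mQ$ is a palindrome, and $V_2^\R=G^jYP$. Hence
\begin{equation}
U'G^{j}G^kY=U'P\,V_1,\qquad U'P\,V_1^\R=U'\,V_2\,W,\qquad U'\,V_2^\R\,W=U'G^jYG^k.\label{eq:chain}
\end{equation}
So reversing $V_1$ and then $V_2$ exchanges $G^k$ with $Y$.

\emph{Step 3: Proof of 1).} Write $U=U'\hat Z^j$, where $U'$ is empty or ends with $Z$. Use \eqref{eq:chain} with $G=\hat Z$, $k=b$ and $Y=Z^a$, and with $P,Q$ from Lemma~\ref{lm:pal}. The palindrome $P$ begins and ends with $0$, and so does $Q$ unless it is empty.

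The string $V_1$ begins with $0$ and ends with $1$. It is preceded by $0$ and followed by nothing. So the first reversal is increasing.

Next we check that $V_2\succ V_2^\R$. Note that $V_2$ begins with $P1$.
\begin{itemize}
\item Let $Q\ne\epsilon$. Neither $Z1$ nor $10$ is a palindrome, so $Q$ has length at least $3$. Hence $Z$ begins with $P0$, and so does $V_2^\R=\hat Z^jZ^aP$.
\item Let $Q=\epsilon$ and $j\ge1$. Then $V_2^\R$ begins with $\hat Z0=P0$.
\item Let $Q=\epsilon$ and $j=0$. Then $V_2$ begins with $Z1$, and $V_2^\R$ begins with $Z0$.
\end{itemize}
The string $(U')^\R$ is empty or begins with $1$, and $W$ is empty or begins with $0$. So the second reversal is increasing, unless $U'=W=\epsilon$, in which case it leaves $F$ unchanged. Thus $F(U\hat Z^bZ^a)\le F(UZ^a\hat Z^b)$.

\emph{Step 4: Proof of 2).} Write $U=U'Z^j$, where $U'$ is empty or ends with $\hat Z$. Use \eqref{eq:chain} with $G=Z$, $k=a$ and $Y=\hat Z^b$. Now both palindromes are nonempty, $P$ begins and ends with $0$, and $Q$ begins and ends with $1$.

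The string $V_1$ begins with $1$ and ends with $0$, so $K(V_1)<0$. By \eqref{eq:revstar},
\[
F^*(U'PV_1)-F^*(U'PV_1^\R)=K(V_1)L_0(U'P)\le0 .
\]
The string $V_2$ begins with $P0$, while $V_2^\R$ begins with $Z$ and hence with $P1$. So $K(V_2)>0$. Put $x=L(U')$ and $z=(0,1)M_{W^\R}$. Since $U'$ is empty or ends with $0$, we have $x_1\ge x_0\ge0$. Since $W^\R$ ends with $1$, we have $z_0\ge z_1\ge0$. By \eqref{eq:det}, $\det(x,z)\le0$, and \eqref{eq:revstar} gives $F^*(U'V_2W)\le F^*(U'V_2^\R W)$. Thus $F^*(UZ^a\hat Z^b)\le F^*(U\hat Z^bZ^a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
We may assume that $X$ is stable. By Lemma~\ref{lm:evenstable}, $X=G_1\cdots G_{g-1}Z$, where $\rho$ of the blocks $G_k$ equal $\hat Z$ and the others equal $Z$. Permuting the $G_k$ preserves the weight, the number of runs and the first symbol. In particular, both balanced strings belong to $\T(n_0,n_1,r)$.

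Divide the sequence $G_1,\dots,G_{g-1}$ into maximal groups of equal blocks. If there are at least three groups, exchange the last two. This reduces the number of groups, and by Lemma~\ref{lm:merge} it decreases no coefficient of $F$. We end with at most two groups, that is, with
\[
\hat Z^\rho Z^{g-1-\rho}Z=B(n_0,n_1,r)\qquad\text{or}\qquad Z^{g-1-\rho}\hat Z^\rho Z=B'(n_0,n_1,r).\qedhere
\]
\end{proof}

\begin{example}
\label{ex:two}
For $(n_0,n_1,r)=(4,4,6)$ we have $Z=01$, $g=3$ and $\rho=1$. Then $B=01100101$, $B'=01011001$, and $F(B')-F(B)=u^2v^3-u^3v^2$. So no single string of this type maximizes every coefficient of $F$.
\end{example}

\section{Our upper bound}
\label{sec:upper}

\subsection{Computing the bound}

For odd $r$, put $B'(n_0,n_1,r)=B(n_0,n_1,r)$.

\begin{corollary}
\label{cor:bound}
For every $X\in\T(n_0,n_1,r)$ and every $t$,
\[
|D_t(A(n_0,n_1,r))|\le|D_t(X)|\le\max\big\{|D_t(B(n_0,n_1,r))|,\ |D_t(B'(n_0,n_1,r))|\big\}.
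\]
Every string $X$ with $n_0$ zeros and $n_1$ ones satisfies $|D_t(X)|\le|D_t(C(n_0,n_1))|$. All three bounds are attained, and they can be computed in time polynomial in $n=n_0+n_1$.
\end{corollary}

\begin{proof}
Set $u=v=y$ in Theorems~\ref{thm:lower}, \ref{thm:weight}, \ref{thm:odd} and~\ref{thm:even}. The extremal strings can be written down in polynomial time. In particular, the number $\theta$ in Definition~\ref{def:odd} is a fraction in $[-n,n]$ with denominator at most $p$. For each string, Lemma~\ref{lm:rec} then gives the ball sizes for all $t$ with $O(n^2)$ additions of $O(n)$-bit integers.
\end{proof}

Table~\ref{tab} compares the upper bound with earlier ones. Maximizing it over $n_0$ also gives the exact maximum for binary strings of given length and number of runs, whether or not $r\mid n$.

\begin{table}[htbp]
\centering
\caption{Upper bounds on $|D_4(X)|$ for $n=12$ and $r=6$}
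\label{tab}
\begin{tabular}{cccccc}
\toprule
$(n_0,n_1)$ & \cite{HR} & \cite{L0} & \cite{Liron,LWF} & Corollary~\ref{cor:bound} & Extremal string\\
\midrule
$(6,6)$ & $163$ & $126$ & $70$ & $\mathbf{70}$ & $001100110011$\\
$(7,5)$ & $163$ & $126$ & $70$ & $\mathbf{65}$ & $001100011001$\\
$(8,4)$ & $163$ & $126$ & $70$ & $\mathbf{51}$ & $001000110001$\\
$(9,3)$ & $163$ & $126$ & $70$ & $\mathbf{36}$ & $000100010001$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The theorems apply to every nonnegative linear combination of the coefficients of $F(X)$. One example is the number of subsequences with a given length and weight. Another is $\Pr[Y\sqsubseteq X]$ for a string $Y$ of independent bits with any common bias. Suppose that $X$ is a two-symbol synthesis program whose cost depends only on how many times each symbol is offered. Then, for each of these objectives and every budget, some string $C(n_0,n_1)$ is an optimal program.
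\end{remark}

\subsection{Asymptotic analysis}

Set $u=v=y>0$. For $G\in\{Z,Z10\}$ the matrix $M_G$ has positive entries, and its larger eigenvalue is
\[
\lambda_G(y)=\tfrac12\Big(\operatorname{tr}M_G+\sqrt{(\operatorname{tr}M_G)^2-4\det M_G}\Big).
\]
We use Chase's theorem \cite{Chase}, of which a short proof is given in \cite{Vatter}: for every string $X$ of length $n$, the sequence $|D_0(X)|,\dots,|D_n(X)|$ is log-concave.

\begin{theorem}
\label{thm:exp}
Fix $n_0,n_1\ge p\ge1$ and $0<\delta<1$. Let $n=n_0+n_1$, and let $Z,g,\rho$ be as in Definition~\ref{def:even}. Then
\begin{align*}
&\lim_{m\to\infty}\frac1m\log\max_{X\in\T(mn_0,mn_1,2mp)}|D_{\lfloor\delta mn\rfloor}(X)|\\
&\qquad=\inf_{y>1/2}\big\{\rho\log\lambda_{Z10}(y)+(g-\rho)\log\lambda_Z(y)-(1-\delta)n\log y\big\}.
\end{align*}
\end{theorem}

\begin{proof}
Scaling the parameters by $m$ leaves $Z$ unchanged and multiplies $g$ and $\rho$ by $m$. Let $B_m$ be either balanced string of the scaled type, and let $f_m(y)$ be its subsequence polynomial at $u=v=y$.

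For fixed $y>1/2$, equation \eqref{eq:lin} and $f_m(y)\ge1$ show that $f_m(y)$ is within a constant factor of the sum of the entries of $M_{B_m}$. This matrix is a product of at most three powers of the positive matrices $M_Z$ and $M_{Z10}$. Hence
\[
\frac1m\log f_m(y)\to\rho\log\lambda_{Z10}(y)+(g-\rho)\log\lambda_Z(y).
\]
For $y\le1/2$ we have $1\le f_m(y)\le mn+1$, so the limit is $0$.

Let $t=\lfloor\delta mn\rfloor$ and $k=mn-t$. The coefficients of $f_m$ are positive and log-concave, so for some $y>0$ the term of degree $k$ is a largest term of $f_m(y)$. Therefore
\[
|D_t(B_m)|\le\inf_{y>0}f_m(y)y^{-k}\le(mn+1)\,|D_t(B_m)| .
\]
The functions $\frac1m\log(f_m(y)y^{-k})$ are convex in $\log y$ and converge pointwise, hence locally uniformly. Since $f_m(y)\ge\max\{1,y^{mn}\}$, their limit tends to $+\infty$ as $y\to0$ and as $y\to\infty$. So their infima converge to the infimum of the limit. The limit is continuous, and it is decreasing on $(0,1/2]$, so we may restrict the infimum to $y>1/2$. Theorem~\ref{thm:even} completes the proof.
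\end{proof}

For instance, consider strings of length $4m$ with $2m$ runs. The bound of \cite{Liron,LWF} corresponds to $Z=0011$, while weight $m$ corresponds to $Z=0001$. The two matrices have the same determinant, and $\operatorname{tr}M_{0011}-\operatorname{tr}M_{0001}=y(2y-1)$. So $\lambda_{0001}(y)<\lambda_{0011}(y)$ for all $y>1/2$. Taking $y=1$, we see that knowing the weight lowers the largest ball over all radii from $(3+2\sqrt2)^{m+o(m)}$ to $\big((5+\sqrt{21})/2\big)^{m+o(m)}$, or roughly from $5.83^m$ to $4.79^m$.

\section{Conclusion}
\label{sec:conclusion}

We have determined the largest deletion balls among binary strings of a given length and weight, and the largest and smallest balls in every binary Markov type. The results hold for every number of deletions and for every composition of the subsequence. The maximizers are Christoffel words with their end symbols removed when only the weight is given. They are roundings of two parallel lines when the number of runs is given too.

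The restriction to two symbols is used in \eqref{eq:rev}, where the effect of a reversal factors into two terms whose signs can be read off lexicographically. Remark~\ref{rem:ternary} shows that the refined form of our results fails for three symbols. Finding the largest deletion ball among nonbinary strings of a given composition remains open.

\end{document}
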